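\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\bE{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\ox{\overline{X}}
\def\ou{\overline{U}}
\def\ha{\widehat{A}}
\def\hb{\widehat{B}}
\def\tx{\tilde{x}}
\def\tu{\tilde{u}}
\def\smin{\underline{\sigma}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf A Short Coupling Proof of the Linear Convergence of\\ Data-Enabled Policy Optimization for Linear Quadratic Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-enabled policy optimization (DeePO) solves the setpoint linear quadratic tracking (LQT) problem by projected gradient descent on offline data. We give a short, self-contained proof of the theorem of Kang, Zhao and You that this iteration converges linearly to the certainty-equivalence optimal policy. We assume persistently exciting data, positive definite weights and noise covariance, a feasible initial policy, and a stepsize below a threshold set by the data and the initial cost. The central step, gradient domination, is obtained by driving two policies with the same noise and expanding a square. It uses no value function, no Riccati equation and no explicit expression for the gradient. The original rate is recovered, on a stepsize interval twice as long.
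\end{abstract}

\section{Introduction}
Direct data-driven control computes a controller from measured trajectories without first identifying a model. For the linear quadratic regulator (LQR), data-enabled policy optimization (DeePO) \cite{zhao2023data,zhao2024data} does this by gradient descent on a policy parameterized by data matrices. Kang, Zhao and You \cite{kang2024} carried the method over to setpoint linear quadratic tracking (LQT). Their main theorem says that the offline iteration converges linearly from every feasible policy.

The proof in \cite{kang2024} computes the value function and the gradient, and compares formulas to identify DeePO with a preconditioned model-based iteration. It then quotes gradient domination from \cite{zhao2023global} and states local smoothness with the proof omitted. The later work \cite{kang2026}, on a reference-decoupled LQT problem, has the same outline. Smoothness is known to follow cheaply from compactness of sublevel sets \cite{bu2019,hu2023,shakeri2026}, so the real difficulty is gradient domination.

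The usual proof of gradient domination is due to Fazel et al.\ \cite{fazel2018} and was adapted to affine policies in \cite{ren2020,zhao2023global}. It solves the Bellman equation for a quadratic value function, derives a gradient formula and a cost-difference formula, and compares the two through the state covariance of the optimal policy. A second route, developed for the LQR, lifts the problem to a convex program in covariance variables and pulls the conclusion back through a nonlinear change of coordinates \cite{mohammadi2021,sun2021,zheng2024}.

This work needs neither construction. Under the assumptions listed in the abstract, its contributions are the following.
\begin{itemize}
\item We prove gradient domination by coupling. When two policies share the same noise, their costs differ by a square plus a cross term. The cross term is a linear function of a single correlation matrix. We never have to compute this function, because letting the two policies merge identifies it with the gradient.
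\item We deduce the whole of \cite[Theorem 1]{kang2024}, including the existence of its constants and the feasibility of the iterates. No result on policy optimization is quoted.
\end{itemize}

The convexity of a quadratic cost in the trajectory and coupling by common noise are classical. The idea that a policy gradient sees only correlations with the features of the policy also underlies compatible function approximation \cite{sutton1999}. We have not seen these ideas combined into the proof given here. The remaining steps are known, and we only give them brief proofs: the preconditioned form of DeePO is from \cite{kang2024}, the compactness argument is as in \cite{bu2019,shakeri2026}, and the descent argument goes back to Polyak \cite{polyak1963,karimi2016}.

Section II sets up the problem and the algorithm. Section III proves convergence. Section IV works through a scalar example, and Section V concludes.

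\textbf{Notation.} We write $|x|$ for the Euclidean norm and $|x|_Q^2=x^\top Qx$. For matrices, $\|\cdot\|$ is the spectral norm, $\langle X,Y\rangle=\tr(X^\top Y)$, and $\|\cdot\|_F$ is the associated norm. The symbols $\rho(\cdot)$, $\smin(\cdot)$ and $\dagger$ stand for the spectral radius, the smallest singular value and the pseudoinverse.

\section{Data-driven formulation of setpoint tracking}

\subsection{The LQT problem}
The plant is
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$ and i.i.d.\ noise $w_t\sim\mathcal{N}(0,W)$. A policy $\theta=[K~l]$ applies the input
\[
u_t=Kx_t+l=\theta z_t,\qquad z_t:=[x_t^\top~1]^\top .
\]
Given a setpoint $\delta$, the objective is the average cost
\begin{equation}\label{cost}
\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\bE\left[|x_t-\delta|_Q^2+|u_t|_R^2\right].
\end{equation}
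We assume $Q,R,W\succ0$ throughout.

\subsection{The indirect problem and its steady state}
The pair $(A,B)$ is unknown. We are given fixed matrices $X_0,U_0,X_1$ whose $T$ columns are recorded states, inputs and successor states. The data are assumed persistently exciting, meaning that $D_0=[U_0^\top~X_0^\top]^\top$ has full row rank. The least-squares model is $[\hb~\ha]=X_1D_0^\dagger$.

Let $J(\theta)$ be the cost \eqref{cost} on this model, and put
\[
F=\ha+\hb K,\qquad \Theta=\{\theta:\rho(F)<1\}.
\]
Outside $\Theta$ the state variance diverges, since $W\succ0$, and $J=\infty$. The indirect (certainty-equivalence) problem is therefore to minimize $J$ on the open set $\Theta$.

Extend the noise to all $t\in\mathbb{Z}$. Each $\theta\in\Theta$ then has the stationary state
\begin{equation}\label{steady}
x_t=\sum_{j\ge0}F^j(\hb l+w_{t-1-j}),
\end{equation}
whose mean and covariance are determined by
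\begin{equation}\label{moments}
\bar x=F\bar x+\hb l,\qquad \Sigma=F\Sigma F^\top+W .
\end{equation}
Transients decay, so in this steady state
\begin{align}
J(\theta)&=\bE\left[|x_t-\delta|_Q^2+|u_t|_R^2\right]\label{Jsq}\\
&=|\bar x-\delta|_Q^2+|K\bar x+l|_R^2+\tr\big((Q+K^\top RK)\Sigma\big).\nonumber
\end{align}
The equations \eqref{moments} are nonsingular linear systems for $\bar x$ and $\Sigma$. Hence $J$ and $\Phi_\theta:=\bE[z_tz_t^\top]$ are smooth on $\Theta$. Since $\Sigma\succeq W\succ0$, we also have $\Phi_\theta\succ0$.

\subsection{The DeePO iteration}
Following \cite{kang2024}, set
\[
\Lambda=\begin{bmatrix}\ou_0\\ \ox_0\end{bmatrix}=\frac1TD_0D_0^\top\succ0,\qquad \ox_1=\frac1TX_1D_0^\top,
\]
where $\ou_0$ has $m$ rows. For $\xi=[V~h]\in\mathbb{R}^{(m+n)\times(n+1)}$, let $J(\xi)$ be the cost \eqref{cost} of the loop
\begin{equation}\label{dataloop}
x_{t+1}=\ox_1\xi z_t+w_t,\qquad u_t=\ou_0\xi z_t .
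\end{equation}
As above, it is smooth where $\rho(\ox_1V)<1$. The feasible set is
\[
\cS=\{\xi:\ox_0\xi=[I_n~0],\ \rho(\ox_1V)<1\}.
\]
With the orthogonal projector $\Pi=I-\ox_0^\dagger\ox_0$ onto $\ker\ox_0$, the DeePO iteration is
\begin{equation}\label{deepo}
\xi^{k+1}=\xi^k-\eta\,\Pi\nabla_\xi J(\xi^k).
\end{equation}

\section{Global linear convergence of DeePO}
We record two routine facts, prove the key inequality, and then derive the theorem.

\subsection{Reduction and compactness}
Let $M=\ou_0\Pi\ou_0^\top$.

\begin{lemma}[Reduction]\label{lem:red}
The map $\xi\mapsto\theta=\ou_0\xi$ is a bijection from $\cS$ onto $\Theta$, and $J(\xi)=J(\theta)$. Moreover $M\succ0$. If $\xi^k\in\cS$ corresponds to $\theta^k$ and
\begin{equation}\label{precond}
\theta^{k+1}:=\theta^k-\eta M\nabla J(\theta^k)
\end{equation}
lies in $\Theta$, then $\xi^{k+1}\in\cS$ and it corresponds to $\theta^{k+1}$.
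\end{lemma}

\begin{lemma}[Compactness]\label{lem:cpt}
For every $a\in\mathbb{R}$, the set $\{\theta\in\Theta:J(\theta)\le a\}$ is compact.
\end{lemma}

Each takes a few lines to prove; see the Appendix.

\subsection{Gradient domination by coupling}
For $\theta=[K~l]$, define $\kappa_\theta=\|R^{-1}\|+\|K\|^2\|Q^{-1}\|$.

\begin{lemma}[Coupling inequality]\label{lem:key}
Let $\theta,\theta'\in\Theta$ and $r=\|(\theta'-\theta)\Phi_{\theta'}^{1/2}\|_F$. Then
\begin{equation}\label{key}
J(\theta')-J(\theta)\ge\frac{r^2}{\kappa_\theta}-r\,\big\|\nabla J(\theta)\Phi_\theta^{-1/2}\big\|_F .
\end{equation}
\end{lemma}

\begin{proof}
Run the steady states \eqref{steady} of $\theta$ and $\theta'$ on the same noise, and mark the second with primes. They are jointly stationary, so we drop $t$ inside expectations. Put
\[
\tx=x'-x,\quad \tu=u'-u,\quad v=\tu-K\tx=(\theta'-\theta)z'.
\]
Then $\bE|v|^2=r^2$, and the noise cancels in the difference:
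\begin{equation}\label{diff}
\tx_{t+1}=F\tx_t+\hb v_t .
\end{equation}
Expanding the squares in \eqref{Jsq} gives
\begin{equation}\label{expand}
J(\theta')-J(\theta)=L+\bE\left[|\tx|_Q^2+|\tu|_R^2\right],
\end{equation}
where $L=2\,\bE[\tx^\top Q(x-\delta)+\tu^\top Ru]$.

\emph{Step 1: $L$ is a linear function of $N:=\bE[vz^\top]$.}
Let $C=\bE[\tx z^\top]$. Since $x-\delta=[I_n~{-\delta}]z$, $u=\theta z$ and $\tu=K\tx+v$,
\begin{equation}\label{L}
L=2\langle Q[I_n~{-\delta}],C\rangle+2\langle R\theta,KC+N\rangle .
\end{equation}
The augmented state obeys
\[
z_{t+1}=F_zz_t+\begin{bmatrix}w_t\\0\end{bmatrix},\qquad F_z=\begin{bmatrix}F&\hb l\\0&1\end{bmatrix}.
\]
By \eqref{diff}, $\tx_{t+1}$ is independent of $w_t$, so $C=(FC+\hb N)F_z^\top$. The powers of $F$ decay geometrically and those of $F_z$ are bounded. Hence
\begin{equation}\label{C}
C=\sum_{j\ge0}F^j\hb N(F_z^\top)^{j+1},
\end{equation}
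which is linear in $N$. By \eqref{L}, there is thus a matrix $\Gamma$, depending on $\theta$ but not on $\theta'$, such that
\[
L=\langle\Gamma,N\rangle=\bE[v^\top\Gamma z].
\]

\emph{Step 2: $\Gamma\Phi_\theta=\nabla J(\theta)$.}
Let $\theta'=\theta+\Delta$ with $\Delta\to0$. As $\Phi_{\theta'}$ stays bounded, $v$ is $O(\|\Delta\|)$ in $L^2$. So are $\tx$ and $\tu$, by \eqref{diff} and the stability of $F$. Therefore $N=\Delta\,\bE[z'z^\top]=\Delta\Phi_\theta+O(\|\Delta\|^2)$, and \eqref{expand} reads
\[
J(\theta+\Delta)-J(\theta)=\langle\Gamma\Phi_\theta,\Delta\rangle+O(\|\Delta\|^2).
\]

\emph{Step 3: Cauchy--Schwarz.}
For arbitrary $\theta'\in\Theta$, Steps 1 and 2 give
\[
|L|\le r\,\big(\bE|\Gamma z|^2\big)^{1/2}=r\,\big\|\nabla J(\theta)\Phi_\theta^{-1/2}\big\|_F .
\]
Also $|v|^2\le(|\tu|+\|K\||\tx|)^2\le\kappa_\theta(|\tx|_Q^2+|\tu|_R^2)$, so the last term of \eqref{expand} is at least $r^2/\kappa_\theta$.
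\end{proof}

\subsection{The convergence theorem}

\begin{theorem}\label{thm}
Let $Q,R,W\succ0$, let $D_0$ have full row rank, and let $\xi^0\in\cS$. Put $\cC=\{\theta\in\Theta:J(\theta)\le J(\xi^0)\}$.

(i) The indirect problem has a unique solution $\hat\theta=[\hat K~\hat l]$, with cost $J^*$. The unique minimizer of $J(\xi)$ on $\cS$ is
\[
\xi^*=\Lambda^{-1}\begin{bmatrix}\hat K&\hat l\\ I_n&0\end{bmatrix}.
\]

(ii) There are $\lambda^0,\ell^0>0$ such that
\begin{align}
J(\theta)-J^*&\le\lambda^0\|\nabla J(\theta)\|_F^2,\label{PL}\\
J(\theta+\Delta)&\le J(\theta)+\langle\nabla J(\theta),\Delta\rangle+\tfrac{\ell^0}{2}\|\Delta\|_F^2\label{smooth}
\end{align}
whenever $\theta\in\cC$ and the segment from $\theta$ to $\theta+\Delta$ lies in $\cC$.

(iii) For any such constants and any $0<\eta<2/(\ell^0\|M\|)$, the iterates \eqref{deepo} stay in $\cS$ and satisfy
\[
J(\xi^{k+1})-J^*\le(1-\nu)\big(J(\xi^k)-J^*\big),\qquad k\ge0,
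\]
where $\nu=\eta\,(1-\ell^0\|M\|\eta/2)\,\smin(M)/\lambda^0>0$. Moreover $\xi^k\to\xi^*$ geometrically.
\end{theorem}

\begin{proof}
(i) By Lemmas \ref{lem:red} and \ref{lem:cpt}, $\cC$ is nonempty and compact. So $J$ has a minimizer $\hat\theta$ in the open set $\Theta$, and $\nabla J(\hat\theta)=0$. Inequality \eqref{key} at $\hat\theta$ gives
\begin{equation}\label{growth}
J(\theta)-J^*\ge\smin(\Phi_\theta)\,\|\theta-\hat\theta\|_F^2/\kappa_{\hat\theta},\qquad\theta\in\Theta .
\end{equation}
Thus $\hat\theta$ is unique. By Lemma \ref{lem:red}, so is the corresponding point $\xi^*$ of $\cS$.

(ii) Take $\theta'=\hat\theta$ in \eqref{key} and minimize the right side over $r$:
\begin{equation}\label{pointPL}
J(\theta)-J^*\le\frac{\kappa_\theta}{4}\big\|\nabla J(\theta)\Phi_\theta^{-1/2}\big\|_F^2 .
\end{equation}
Hence \eqref{PL} holds with $\lambda^0$ the maximum of the continuous function $\kappa_\theta/(4\smin(\Phi_\theta))$ on $\cC$. The Hessian of $J$ is also continuous, hence bounded on $\cC$, and Taylor's theorem gives \eqref{smooth}.

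(iii) Let $\theta\in\cC$ and $G=\nabla J(\theta)$. If $G=0$, then $\theta=\hat\theta$ by \eqref{PL} and the iteration stays there. Otherwise put $\theta_s=\theta-sMG$, and let $\bar s$ be the largest number such that $\theta_s\in\cC$ for all $s\in[0,\bar s]$. It exists because $\cC$ is compact, and it is positive because $-MG$ is a descent direction. Since $\|MG\|_F^2\le\|M\|\langle G,MG\rangle$, inequality \eqref{smooth} gives, for $s\in[0,\bar s]$,
\begin{equation}\label{descent}
J(\theta_s)\le J(\theta)-s\big(1-\ell^0\|M\|s/2\big)\langle G,MG\rangle .
\end{equation}
If $\bar s<2/(\ell^0\|M\|)$, then $J(\theta_{\bar s})<J(\theta)\le J(\xi^0)$. This makes $\theta_{\bar s}$ an interior point of $\cC$, contrary to the choice of $\bar s$. So $\eta<\bar s$, and $\theta_\eta\in\cC$. Now set $s=\eta$ in \eqref{descent} and use
\[
\langle G,MG\rangle\ge\smin(M)\|G\|_F^2\ge\smin(M)\big(J(\theta)-J^*\big)/\lambda^0
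\]
to obtain $J(\theta_\eta)-J^*\le(1-\nu)(J(\theta)-J^*)$. Induction and Lemma \ref{lem:red} give feasibility and the stated rate. Finally, $\smin(\Phi_\theta)$ is bounded away from zero on $\cC$ and $\xi$ is affine in $\theta$, so \eqref{growth} shows that $\xi^k\to\xi^*$ geometrically.
\end{proof}

\begin{remark}
Theorem 1 of \cite{kang2024} is the case $\eta\le1/(\ell^0\|M\|)$, with the same $\nu$. Part (iii) accepts every valid pair $\lambda^0,\ell^0$. This includes the constants of \cite{kang2024}, since \eqref{PL} and \eqref{smooth} in the spectral norm imply their Frobenius versions. The factor printed there as $D_0^{-1}$ in $\xi^*$ should be $\Lambda^{-1}$. The hypothesis $W\succ0$ is not written out there, but it cannot simply be dropped, as the next section shows.
\end{remark}

\section{A scalar example}
Take $\ha=0$ and $\hb=Q=R=1$. For $|K|<1$, equation \eqref{Jsq} becomes
\[
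J(\theta)=W\,\frac{1+K^2}{1-K^2}+2\Big(\frac{l}{1-K}-\frac\delta2\Big)^2+\frac{\delta^2}{2}.
\]
If $W>0$, the minimizer is $\hat\theta=[0~~\delta/2]$. On the line $K=0$ we have $\kappa_\theta=1$ and
\[
\nabla J(\theta)=(4l-2\delta)\,[l~~1]=[0~~4l-2\delta]\,\Phi_\theta .
\]
The right side of \eqref{pointPL} is then $4(l-\delta/2)^2$, exactly twice the true gap.

If $W=0$, every policy with $|K|<1$ and $l=(1-K)\delta/2$ is optimal and is a fixed point of \eqref{precond}. The optimal solution is then not unique, and the iterates need not approach $[0~~\delta/2]$.

\section{Conclusion}
For persistently exciting data and $Q,R,W\succ0$, the linear convergence of offline DeePO for setpoint tracking follows from the chain rule, compactness and one coupling inequality. That inequality gives both gradient domination and uniqueness of the optimum, and it treats the feedback and feedforward terms together. The right side of \eqref{pointPL} involves only the current policy, so it can also serve as a stopping criterion. It would be interesting to see whether coupling likewise shortens the analysis of online DeePO \cite{zhao2024data,kang2026}.

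\begin{appendices}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:red}}
Since $\Lambda$ is invertible, every $\theta$ equals $\ou_0\xi$ for exactly one $\xi$ with $\ox_0\xi=[I_n~0]$. For this $\xi$, the identity $\ox_1=[\hb~\ha]\Lambda$ gives $\ox_1\xi=[F~~\hb l]$. So \eqref{dataloop} is the closed loop of $\theta$, which proves the first assertion.

Adding a matrix of the form $\Pi Z$ to $\xi$ preserves $\ox_0\xi$. Thus $J(\xi+\Pi Z)=J(\theta+\ou_0\Pi Z)$ for small $Z$, and the chain rule gives
\begin{equation}\label{chain}
\Pi\nabla_\xi J(\xi)=\Pi\ou_0^\top\nabla J(\theta).
\end{equation}
Consequently $\ou_0\xi^{k+1}=\theta^{k+1}$ and $\ox_0\xi^{k+1}=[I_n~0]$, which proves the last assertion.

If $y^\top My=|\Pi\ou_0^\top y|^2=0$, then $\ou_0^\top y$ lies in the range of $\ox_0^\top$. The rows of $\Lambda$ are independent, so $y=0$. Hence $M\succ0$.

\subsection{Proof of Lemma \ref{lem:cpt}}
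By \eqref{Jsq} and $\Sigma\succeq W\succ0$, the condition $J\le a$ bounds $\Sigma$, $K$, $\bar x$ and $K\bar x+l$, and hence also $l$. Any sequence in the sublevel set therefore has a subsequence along which $(\theta,\Sigma)$ converges. The limit satisfies $\Sigma\succ0$ and $\Sigma-F\Sigma F^\top=W\succ0$, so $\rho(F)<1$ by Lyapunov's theorem. It thus lies in $\Theta$, and $J\le a$ there by continuity.

\section{Explicit formulas}
The proof of Theorem \ref{thm} does not use this appendix. Its purpose is to check that our iteration and its limit agree with the explicit expressions in \cite{kang2024}.

Let $S=Q[I_n~{-\delta}]+K^\top R\theta$ and $[P~g]=\sum_{j\ge0}(F^\top)^jSF_z^j$. Then
\begin{align*}
P&=Q+K^\top RK+F^\top PF,\\
g&=-Q\delta+K^\top Rl+F^\top(P\hb l+g),
\end{align*}
and substituting \eqref{C} into \eqref{L} gives
\[
\Gamma=2\big(R\theta+\hb^\top[PF~~P\hb l+g]\big).
\]
Since $\Pi\ou_0^\top\hb^\top=\Pi\ox_1^\top$, the direction \eqref{chain} equals
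\[
2\,\Pi\big(\ou_0^\top R\theta+\ox_1^\top[PF~~P\hb l+g]\big)\Phi_\theta .
\]
This is the projection of the data-based gradient in \cite[Lemma 2]{kang2024}.

At $\hat\theta$ we have $\Gamma=0$. Its first block, $RK+\hb^\top PF=0$, reduces the equations above to $P=Q+\ha^\top PF$ and $g=-Q\delta+F^\top g$. With $H=R+\hb^\top P\hb$, the two blocks of $\Gamma=0$ then give
\begin{align*}
\hat K&=-H^{-1}\hb^\top P\ha,\\
\hat l&=H^{-1}\hb^\top(I_n-\ha-\hb\hat K)^{-\top}Q\delta,\\
P&=Q+\ha^\top P\ha-\ha^\top P\hb H^{-1}\hb^\top P\ha .
\end{align*}
This is the classical Riccati solution. It agrees with \cite[(3)--(4)]{kang2024} once two sign misprints there are corrected, in the feedforward term and in the last term of the Riccati equation.
\end{appendices}

\end{document}
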